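\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\Pnk}{\mathcal P_{n,k}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}

\title{The Optimal Trade-off between Evolution Time and Step Size\\
in Local Hamiltonian Learning via Twirled Echoes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the cost of learning a sparse $k$-local Hamiltonian that can only
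be run forward in steps of a fixed duration $\tau$, for every value of $\tau$.
Suppose that $H$ has at most $s$ Pauli terms and $\norm H_\op\le\Lambda$. If
$\tau\Lambda<\pi/2$, the optimal total evolution time for $\ell_2$ error
$\eps\le c_k\Lambda$ is
\[
\Theta_k\!\left(\frac{s_*^{\,1-1/(2k)}}{\eps}+\frac{\tau}{\pi/2-\tau\Lambda}\right),
\qquad s_*=\min\{s,(\Lambda/\eps)^{2k}\}.
\]
If $\tau\Lambda\ge\pi/2$, learning is impossible. The formula hides no
logarithms and no dependence on the number of qubits. It improves the
$\widetilde O(s/\eps)$ algorithm of Shin and Tong, whose step size tends to zero
with $\eps$, and it shows that their lower bound is attained at any fixed
fraction of the largest usable step. Our algorithm runs in polynomial time and
uses product states, single-qubit measurements and no ancillas. It places each
unknown step inside a known echo, twirls the echo, and reads all qubits in
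parallel, each on its own time scale. At high precision the same method remains
optimal at steps of order $1/\norm H_{\rm F}$, which can exceed $1/\norm H_\op$
by a factor of order $\sqrt s$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Hamiltonian learning asks for the interactions of a quantum system, given the
ability to let it evolve. For large classes of many-body systems, error $\eps$
can be reached in total evolution time proportional to $1/\eps$, the Heisenberg
limit~\cite{HTFS,DOS,BLMT,MFPT}. These protocols interrupt the unknown evolution
with known gates, and some control is in general unavoidable~\cite{DOS}. Since a
device can apply gates only at a finite rate, the spacing between interruptions
is a second resource to be weighed against evolution time.

Shin and Tong~\cite{ST} recently made both resources nearly optimal at once. For
an $s$-sparse $k$-local Hamiltonian of norm at most $\Lambda$, they reach
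$\ell_2$ error $\eps$ in time $\widetilde O(s/\eps)$, with steps of length
$\Theta(1/(\Lambda\log(\Lambda/\eps)))$. They also prove a lower bound of
$\Omega_k(s^{1-1/(2k)}/\eps)$, valid even for arbitrarily fast control, and they
leave the polynomial gap open. The gap could reflect a weakness of the
algorithm, a weakness of the lower bound, or a real cost of slow control. We
therefore ask:
\begin{quote}
\emph{How does the optimal evolution time depend on the step size?}
\end{quote}
We answer this question up to constant factors. Slow control costs only an
additive term, which does not depend on $s$ or $\eps$ and which diverges at
$\tau=\pi/(2\Lambda)$.

\subsection{Problem setup}

Let $\Pnk$ be the set of $n$-qubit Pauli strings of weight between $1$ and $k$.
A \emph{local Hamiltonian} is a real combination $H=\sum_{P\in\Pnk}H_PP$. It is
\emph{$s$-sparse} if at most $s$ coefficients are nonzero. The learner knows $s$
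and a bound on the norm of $H$. It does not know which terms occur, and their
geometry and degree are unrestricted. It must output a local Hamiltonian
$\widehat H$ with
\[
\norm{\widehat H-H}_{\rm F}=\Big(\sum_P(\widehat H_P-H_P)^2\Big)^{1/2}\le\eps .
\]
Throughout, $k$ is fixed, $n\ge k$ and $1\le s\le|\Pnk|$. Implied constants
depend only on $k$.

\medskip\noindent\textbf{Access model.}
We use the model of~\cite{ST}. A \emph{query} applies $e^{-i\tau H}$, where
$\tau$ is the \emph{step size}. Known operations may be applied between queries
and may depend on earlier outcomes. Neither the inverse of the query nor its
controlled version is available.

\medskip\noindent\textbf{Metrics.}
The \emph{total evolution time} $T_{\rm tot}$ is $\tau$ times the worst-case
number of queries. We also keep track of gates and classical computation. We
write
\begin{equation}\label{eq:params}
s_*:=\min\{s,(\Lambda/\eps)^{2k}\},\qquad \gamma:=\pi/2-\tau\Lambda .
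\end{equation}

\subsection{Main results}

\begin{theorem}[Optimal learning at every step size, informal]\label{thm:intro}
Consider $s$-sparse $k$-local Hamiltonians with $\norm H_\op\le\Lambda$, and let
$\eps\le c_k\Lambda$ for a small constant $c_k>0$. If $\tau\Lambda<\pi/2$, the
least total evolution time that gives error $\eps$ with probability $2/3$ is
\[
\Theta\!\left(\frac{s_*^{\,1-1/(2k)}}{\eps}+\frac\tau\gamma\right).
\]
If $\tau\Lambda\ge\pi/2$, no algorithm succeeds. The formal statements are
Theorems~\ref{thm:upper} and~\ref{thm:lower}.
\end{theorem}

In particular, the single unitary $e^{-iH/\Lambda}$ suffices for time
$O(s^{1-1/(2k)}/\eps)$ at every precision. For all-to-all two-body interactions
this is $O(n^{3/2}/\eps)$, compared with $\widetilde O(n^2/\eps)$ in~\cite{ST}.
Our main contribution is the upper bound. The first term of the lower bound
follows from the theorem of Shin and Tong, and the second from a one-qubit
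example.

The Hamiltonians that obstruct learning at $\tau\Lambda=\pi/2$ have Frobenius
norm as large as their operator norm. If the Frobenius norm is known to be
smaller, much longer steps can be used.

\begin{theorem}[Steps beyond the inverse operator norm, informal]
If $\norm H_{\rm F}\le\Gamma$, then step size $\Theta(1/\Gamma)$ and total time
$O(s^{1-1/(2k)}/\eps)+\widetilde O(s/\Gamma)$ suffice, whatever the operator
norm. The time is optimal up to a constant once
$\eps\le c_k\Gamma s^{-1/(2k)}/\log^6(3s)$. The formal statement is
Theorem~\ref{thm:frob}.
\end{theorem}

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lcc@{}}
\toprule
Reference & Time for $\ell_2$ error $\eps$ & Step size\\
\midrule
Bakshi et al.~\cite{BLMT} & $\widetilde O(s^{3/2}/\eps)$ & $\Omega(1/(s\Lambda))$\\
Ma et al.~\cite{MFPT} & $\widetilde O(s/\eps)$ & $\widetilde\Omega(\eps/\Lambda^2)$\\
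Zhou and Gong~\cite{ZG} & $\widetilde O(s\Lambda/\eps^2)$ & $\Theta(1/\Lambda)$\\
Shin and Tong~\cite{ST} & $\widetilde O(s/\eps)$ & $\Theta(1/(\Lambda\log(\Lambda/\eps)))$\\
\midrule
Theorems~\ref{thm:upper} and~\ref{thm:lower} &
$\Theta(s_*^{1-1/(2k)}/\eps+\tau/\gamma)$ & every $\tau<\pi/(2\Lambda)$\\
Theorem~\ref{thm:frob} &
$O(s^{1-1/(2k)}/\eps)+\widetilde O(s/\Gamma)$ & $\Theta(1/\Gamma)$\\
\bottomrule
\end{tabular}
\caption{Learning $s$-sparse Hamiltonians of fixed locality. The first four rows
are converted to this setting as in~\cite[Table~1]{ST}. The last row assumes
$\norm H_{\rm F}\le\Gamma$, and the others assume $\norm H_\op\le\Lambda$.}
\label{tab}
\end{table}

\subsection{Comparison with previous works}

The closest result is~\cite[Theorem~9]{ST}; see Table~\ref{tab}. We reduce its
evolution time by a factor $s^{1/(2k)}$, remove its logarithms in $n$, $s$ and
$\Lambda/\eps$, and allow every step size at which the problem is solvable. Our
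algorithm is more demanding in other respects. It is adaptive, it simulates the
current estimate of $H$ between queries, and its constants grow quickly with
$k$. The simulation uses entangling gates, so we do not improve the results
of~\cite{ST} for single-qubit control.

Zhou and Gong~\cite{ZG} showed that a fixed step must be $O(1/\Lambda)$. The
exact threshold $\pi/(2\Lambda)$ arises because a global phase cannot be
observed. The same value appears in Chen's study of forward-only transformations
in fixed dimension~\cite{Chen}. Shin, Lee and Oh~\cite{SLO} obtain Heisenberg
scaling in a different model, which allows all durations above a given minimum.
With a constant minimum, their cost is quasipolynomial in $s$.

Several of our ingredients are known. Refining an estimate by cancelling it is
used in~\cite{DOS,HKOT,BLMT}, and powers of a one-sided echo are used
in~\cite{SLO}. Reshaping by random Pauli gates comes from~\cite{HTFS}, and its
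version in a random product basis from~\cite{MFPT}. Bluhm et al.~\cite{Bluhm}
apply hypercontractivity to Hamiltonian certification. Our outer loop is a form
of iterative hard thresholding~\cite{BD}. Our initial estimate follows the plan
of~\cite{ZG}: locate terms by bit flips, apply a band-limited derivative formula,
and exchange preparation with measurement to avoid negative times. What is new
is the qubit-by-qubit analysis of a twirled echo at constant step size, and the
multiscale estimator built on it.

\subsection{Overview of the techniques}

Take $\tau=1$, and suppose that an estimate $G$ with error $r$ is known. The
\emph{echo} $W=e^{iG/2}e^{-iH}e^{iG/2}$ costs one query. It is not a good Trotter
approximation to $e^{-i(H-G)}$, since its generator can have constant relative
error and need not be sparse or local. Two weaker properties suffice. First, the
relative error is at most $1-2/\pi+O(r)$ whenever $\norm H_\op\le\pi/2$, so adding
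the generator to $G$ reduces the error. Second, the effect of $W$ on qubit $j$ is
bounded by a number $w_j$, and $\sum_jw_j^2=O(r^2)$, just as for a local
generator (Lemma~\ref{lem:echo}).

We conjugate each copy of $W$ by a random Pauli string that is diagonal in a
chosen product basis. Qubit $j$ then responds linearly for about $1/(w_j+r^2)$
steps, even when its neighbours evolve much faster (Lemma~\ref{lem:response}).
Only $O(b)$ qubits have $w_j\ge r/\sqrt b$. We read each term from the slowest
qubit in its support, much as graph algorithms charge an edge to its endpoint of
lower degree~\cite{CN}.

This explains the exponent. At most about $\min\{s,b^k\}$ relevant terms are read
from qubits with $w_j\approx r/\sqrt b$. Those qubits allow experiments of length
$\sqrt b/r$, and about $\min\{s,b^k\}/b$ such experiments are needed. The cost
$\min\{s,b^k\}/(r\sqrt b)$ peaks at $b=s^{1/k}$, where it equals
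$s^{1-1/(2k)}/r$. Away from the peak it decays geometrically over dyadic $b$,
and this decay absorbs the logarithms of sparse recovery. The numbers $w_j$ are
unknown, so we assign scales by observing when each qubit first flips.

\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Hamiltonian norms}

Let $\tr=2^{-n}\operatorname{Tr}$ and $\norm O_p=(\tr|O|^p)^{1/p}$, so that
$\norm O_2=\norm O_{\rm F}$. These norms are unitarily invariant, increase with
$p$, and satisfy H\"older's inequality. For Hermitian $O,O'$, Duhamel's formula
gives $\norm{e^{iO}-e^{iO'}}_p\le\norm{O-O'}_p$. We write $O_P=\tr(PO)$ and
$O^{(j)}=\sum_{P:\,j\in\supp P}O_PP$. A local Hamiltonian satisfies
$\sum_j\norm{H^{(j)}}_2^2\le k\norm H_2^2$. The letter $C$ denotes a constant
that depends only on $k$ and may change between occurrences.

\begin{lemma}[Hypercontractivity~\cite{MO,Mon}]\label{lem:hyper}
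If $O$ is a real combination of Pauli strings of weight at most $k$ and $p\ge2$,
then $\norm O_p\le(p-1)^{k/2}\norm O_2$.
\end{lemma}

The next inequality is of a known type~\cite{DFKO,HCP}. We prove the form we need
in Appendix~\ref{app:l1}.

\begin{lemma}\label{lem:l1}
Every local Hamiltonian satisfies
$\sum_j\norm{H^{(j)}}_2\le k45^k\norm H_\op$.
\end{lemma}

Put $L:=2k45^k$, and let $\cK$ be the closed convex set of local Hamiltonians $G$
with $\sum_j\norm{G^{(j)}}_2\le L$. It contains every local $H$ with
$\norm H_\op\le\pi/2$.

\paragraph{Notation.}
For $\sigma\in\{X,Y,Z\}^n$ and $x\in\{\pm1\}^n$, let $\ket x_\sigma$ be the
product state on which $\sigma_i$ has eigenvalue $x_i$. Write $P\preceq\sigma$ if
$P$ agrees with $\sigma$ on $\supp P$, and set
\[
\psi_P(\sigma,x):=\bra x_\sigma P\ket x_\sigma
=\mathbf 1\{P\preceq\sigma\}\prod_{i\in\supp P}x_i .
\]
The norm $\norm\cdot_{L^2}$ refers to uniform $(\sigma,x)$. The functions
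$3^{\wt(P)/2}\psi_P$ are orthonormal in $L^2$. Indeed, different supports give
orthogonal characters of $x$, and different strings with the same support never
agree with the same $\sigma$.

\subsection{Sparse estimation}

For an integer $t\ge1$, define the seminorm
\[
\norm O_{[t]}:=\max_{T\subseteq\Pnk,\ |T|\le t}
\Big(\sum_{P\in T}|O_P|^2\Big)^{1/2}\le\norm O_2 .
\]
For a local Hamiltonian $F$, let $[F]_s$ retain its $s$ coefficients of largest
magnitude. We use three standard facts.

\begin{lemma}\label{lem:sparse}
\begin{enumerate}
\item[(a)] If $F,H$ are local and $H$ is $s$-sparse, then
$\norm{[F]_s-H}_2\le2\norm{F-H}_{[2s]}$.
\item[(b)] Let $e_1,\dots,e_M$ be real random variables, not necessarily
independent, with $\Pr[e_i^2>y]\le2e^{-y/\nu}$ for all $y\ge0$. Then
$\E\max_{|T|\le t}\sum_{i\in T}e_i^2\le3\nu t\log(1+M/t)$.
\item[(c)] Suppose that an estimator has error at most a known $\alpha$ in some
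seminorm with probability at least $4/5$. Then $O(\log(1/\delta))$ independent
runs give error at most $3\alpha$ with probability at least $1-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $F'$ be the restriction of $F$ to the at most $2s$ strings that occur in
$[F]_s$ or $H$. Since $[F]_s$ is a best $s$-sparse approximation of $F'$, we have
$\norm{[F]_s-F'}_2\le\norm{H-F'}_2\le\norm{F-H}_{[2s]}$. Now use the triangle
inequality.

(b) For every $y\ge0$, the maximum is at most $ty+\sum_i(e_i^2-y)_+$. This has
mean at most $ty+2M\nu e^{-y/\nu}$. Take $y=\nu\log(1+M/t)$ and use
$z/(1+z)\le\log(1+z)$ with $z=M/t$.

(c) By Hoeffding's inequality, with probability $1-\delta$ more than half of the
outputs are accurate. Return any output that is within $2\alpha$ of more than
half of the outputs. Every accurate output qualifies, and every qualifying output
is within $2\alpha$ of an accurate one.
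\end{proof}

\section{Twirled echoes for residual estimation}\label{sec:echo}

In this section $\tau=1$. The unknown $H$ and the known $G$ are local
Hamiltonians, and $r$ is a known number with
\begin{equation}\label{eq:standing}
\norm H_2\le2,\qquad R:=H-G,\qquad\norm R_2\le r\le1 .
\end{equation}
Define the echo and its Hermitian signal by
\[
W:=e^{iG/2}e^{-iH}e^{iG/2},\qquad A:=\tfrac i2(W-W^\dagger).
\]
Thus $A_P=-\operatorname{Im}W_P$. Our goal is the following subroutine.

\begin{theorem}[Estimating the echo]\label{thm:echo}
There is a constant $0<r_0\le3^{-k}/100$ with the following property. Assume
\eqref{eq:standing} with $0<r\le r_0$, and let $t\ge1$ be an integer and
$\delta\in(0,1/3]$. With probability at least $1-\delta$, one can find a local
Hamiltonian $\widehat A$ with $\norm{\widehat A-A}_{[t]}\le r/50$, using
$O(\mathcal Q\log(1/\delta))$ queries. Here
\begin{enumerate}
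\item[(i)] $\mathcal Q=\min\{t,r^{-2k}\}^{1-1/(2k)}/r$ under the promise
$H,G\in\cK$;
\item[(ii)] $\mathcal Q=t^{1-1/(2k)}/r+\mathbf 1\{2r\sqrt t>1\}\,t\log^4(3t)$
without that promise.
\end{enumerate}
\end{theorem}

\subsection{A single echo}

Set
\[
w_j:=2\cdot7^k\big(\norm{R^{(j)}}_2+r\norm{H^{(j)}}_2\big),
\qquad C_1:=6\sqrt k\,7^k .
\]
The numbers $w_j$ are used only in the analysis. By \eqref{eq:standing} and the
triangle inequality,
\begin{equation}\label{eq:wsum}
\sum_jw_j^2\le C_1^2r^2,\qquad\text{and}\qquad
\sum_jw_j\le6\cdot7^kL\quad\text{if }H,G\in\cK .
\end{equation}

\begin{lemma}\label{lem:echo}
Under \eqref{eq:standing}:
\begin{enumerate}
\item[(a)] $\norm{W-I}_8\le7^{k/2}r$.
\item[(b)] $\norm{W-QWQ}_4\le w_j$ for each Pauli operator $Q$ on qubit $j$.
\item[(c)] $\norm{A-R}_2\le(\kappa+3^kr)r$ with $\kappa=3^k\norm H_2/2$. If
$\norm H_\op\le\pi/2$, this also holds with $\kappa=1-2/\pi$.
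\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_\theta=e^{i\theta G}e^{-i\theta H}$ and
$R_\theta=e^{i\theta H}Re^{-i\theta H}$. Then
$\frac{d}{d\theta}U_\theta=-iU_\theta R_\theta$ and $W=U_{1/2}U_{-1/2}^\dagger$.
Hence $\norm{U_\theta-I}_p\le|\theta|\norm R_p$ and
\begin{equation}\label{eq:duhamel}
i(W-I)=\int_{-1/2}^{1/2}U_\theta R_\theta U_{-1/2}^\dagger\,d\theta .
\end{equation}
Part (a) follows from \eqref{eq:duhamel} and Lemma~\ref{lem:hyper}.

For (b), let a prime denote conjugation by $Q$. The derivative of
$U_\theta U_\theta'^\dagger$ is $-iU_\theta(R_\theta-R_\theta')U_\theta'^\dagger$.
Therefore
\[
\norm{W-W'}_4\le\sum_\pm\norm{U_{\pm1/2}-U'_{\pm1/2}}_4
\le\int_{-1/2}^{1/2}\norm{R_\theta-R'_\theta}_4\,d\theta .
\]
Replacing the three factors of $R_\theta$ one at a time gives
\[
\norm{R_\theta-R'_\theta}_4\le\norm{R-R'}_4+2|\theta|\,\norm{H-H'}_8\norm R_8 .
\]
The operators $R-R'$ and $H-H'$ are local, with $2$-norms at most
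$2\norm{R^{(j)}}_2$ and $2\norm{H^{(j)}}_2$. Lemma~\ref{lem:hyper} now bounds the
right side by $w_j$.

For (c), let $\overline R=\int_{-1/2}^{1/2}R_\theta\,d\theta$. By
\eqref{eq:duhamel} and H\"older's inequality,
\[
\norm{i(W-I)-\overline R}_2
\le\int_{-1/2}^{1/2}(|\theta|+\tfrac12)\norm R_4^2\,d\theta\le3^kr^2 .
\]
Taking Hermitian parts gives $\norm{A-\overline R}_2\le3^kr^2$. Next,
$\norm{R_\theta-R}_2\le|\theta|\norm{[H,R]}_2\le2|\theta|3^k\norm H_2\,r$, and
integration gives the first value of $\kappa$. In an eigenbasis of $H$ with
eigenvalues $\lambda_a$, we have $\overline R_{ab}=R_{ab}\sin(z)/z$, where
$z=(\lambda_a-\lambda_b)/2$. If $\norm H_\op\le\pi/2$, this multiplier lies in
$[2/\pi,1]$, which gives the second value.
\end{proof}

\subsection{Repeating the twirled echo}

Fix $\sigma\in\{X,Y,Z\}^n$. In this subsection we rename the axes on each qubit
so that $(X_i,Y_i,\sigma_i)$ is a cyclic permutation of $(X,Y,Z)$. Let $D$ be the
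product of a uniformly random subset of $\sigma_1,\dots,\sigma_n$, and let
$\cD(O):=\E[DOD]$. This map keeps the diagonal of $O$ in the basis
$\ket x_\sigma$. It is a contraction in every $p$-norm, and it commutes with
multiplication by diagonal operators.

The \emph{twirled echo of length $m$} is the $m$-query circuit
\[
V:=(D_mWD_m)\cdots(D_1WD_1),
\]
where $D_1,\dots,D_m$ are independent copies of $D$. Fix a qubit $j$, put
$W':=X_jWX_j$, and define $\cM(\varphi):=\cD(W'^\dagger\varphi W)$ for diagonal
$\varphi$. Since $X_j(DWD)X_j=DW'D$, we have
\[
\E\big[(DWD)^\dagger X_j\varphi\,(DWD)\big]
=X_j\,\E[DW'^\dagger\varphi WD]=X_j\cM(\varphi).
\]
Iterating gives the exact identity
\begin{equation}\label{eq:heis}
\E[V^\dagger X_jV]=X_j\cM^m(I).
\end{equation}
Let $\varphi_{j,m}(\sigma,x)$ be the diagonal entry of $\cM^m(I)$ at
$\ket x_\sigma$. It has modulus at most one, because $\cM$ contracts the operator
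norm. Put $u_j:=\varphi_{j,1}-1$ and $v_j:=\norm{u_j}_{L^2}$.

\begin{lemma}[Linear response of one qubit]\label{lem:response}
We have $v_j\le w_j$, and for every $m\ge1$,
\[
\Big\|\frac{\varphi_{j,m}-1}{m}-u_j\Big\|_{L^2}
\le\min\{2v_j,\ Cm\,w_j(w_j+r^2)\}.
\]
\end{lemma}

\begin{proof}
Fix $\sigma$ and let $u=\cM(I)-I=\cD(W'^\dagger(W-W'))$. By
Lemma~\ref{lem:echo}(b), $\norm u_2\le\norm u_4\le w_j$. Write $W=I+\Delta$.
Unitarity gives $\Delta+\Delta^\dagger=-\Delta^\dagger\Delta$. Because $u$ is
diagonal,
\[
\cD(\Delta^\dagger u+u\Delta)=u\,\cD(\Delta^\dagger+\Delta)
=-u\,\cD(\Delta^\dagger\Delta).
\]
Thus the twirl removes the terms of first order in $\Delta$, and
\[
\cM(u)-u=\cD\big((W'-W)^\dagger uW\big)+\cD(\Delta^\dagger u\Delta)
-u\,\cD(\Delta^\dagger\Delta).
\]
H\"older's inequality and Lemma~\ref{lem:echo} yield
\[
\norm{\cM(u)-u}_2\le w_j\norm u_4+2\norm\Delta_8^2\norm u_4\le Cw_j(w_j+r^2).
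\]
Now $\cM^m(I)-I=\sum_{i=0}^{m-1}\cM^i(u)$. Since $\cM$ contracts the $2$-norm,
$\norm{\cM^i(u)-u}_2$ is at most both $2\norm u_2$ and $i\norm{\cM(u)-u}_2$.
Average over $i$, and then take the root mean square over $\sigma$.
\end{proof}

We use two experiments of length $m$. Each begins by drawing a uniform $\sigma$
and fresh twirls.

\paragraph{Detection.}
Prepare each qubit $i$ in the $+1$ eigenstate of $X_i$, apply $V$, and measure
every $X_i$. Qubit $j$ \emph{flips} if its outcome is $-1$. Let $p_j(m)$ be the
probability of this event.

\paragraph{Estimation.}
Draw uniform $S\subseteq[n]$ and $x\in\{\pm1\}^n$. Prepare each $i\in S$ in the
$+1$ eigenstate of $Y_i$, and each $i\notin S$ in the $x_i$ eigenstate of
$\sigma_i$. Apply $V$ and measure $X_j$ for all $j\in S$, with outcomes $y_j$. For
$P\in\Pnk$ and $j\in\supp P$, define
\[
\xi_{j,P}:=-\frac{6^{\wt(P)}}{2m}\;y_j\prod_{i\in\supp P\setminus\{j\}}x_i
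\]
if $P\preceq\sigma$ and $S\cap\supp P=\{j\}$, and $\xi_{j,P}:=0$ otherwise. One
run supplies all these variables, and $|\xi_{j,P}|\le6^k/(2m)$.

The bias at qubit $j$, and the error made by ignoring qubit $j$, are given by
\[
b_j(m)^2:=\sum_{P\in\Pnk:\,j\in\supp P}(\E\xi_{j,P}-A_P)^2,\qquad
b_j(\infty)^2:=\sum_{P\in\Pnk:\,j\in\supp P}A_P^2 .
\]

\begin{lemma}\label{lem:experiments}
For every $j$ and every finite $m\ge1$,
\begin{gather}
\frac{m^2}4\big(v_j-Cmw_j(w_j+r^2)\big)_+^2\le p_j(m)\le\frac{m^2w_j^2}4,
\label{eq:flip}\\
b_j(m)\le Cw_j\big(m(w_j+r^2)+r\big).\label{eq:bias1}
\end{gather}
Moreover, for every $m$, including $m=\infty$,
\begin{equation}\label{eq:bias2}
b_j(m)\le C(v_j+rw_j)\le Cw_j .
\end{equation}
\end{lemma}

\begin{proof}
Fix $\sigma$. By \eqref{eq:heis}, on a product input $\bigotimes_i\rho_i$ the mean
outcome of $X_j$ is
\begin{equation}\label{eq:mean}
\sum_z\varphi_{j,m}(\sigma,z)\,\bra{z_j}\rho_jX_j\ket{z_j}
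\prod_{i\ne j}\bra{z_i}\rho_i\ket{z_i},
\end{equation}
where the matrix entries are taken in the $\sigma$ basis.

In the detection experiment all these entries equal $1/2$. Hence
$p_j(m)=\frac12\E_{\sigma,z}(1-\operatorname{Re}\varphi_{j,m})$. For
$|\varphi|\le1$ we have $1-\operatorname{Re}\varphi\ge|1-\varphi|^2/2$, so
$p_j(m)\ge\frac14\norm{\varphi_{j,m}-1}_{L^2}^2$. Lemma~\ref{lem:response} gives
the lower bound in \eqref{eq:flip}. By \eqref{eq:heis} again,
\[
p_j(m)=\tfrac12\E\big[1-\tr(X_jV^\dagger X_jV)\big]
=\tfrac14\E\norm{V-X_jVX_j}_2^2 .
\]
Telescoping bounds the last norm by $m\norm{W-W'}_2\le mw_j$.

In the estimation experiment with $j\in S$, we have
$\rho_jX_j=(X_j-i\sigma_j)/2$, whose diagonal entries are $-iz_j/2$. Since
\eqref{eq:mean} is real, it gives
\[
\E[y_j\mid\sigma,S,(x_i)_{i\notin S}]
=\E_{(x_i)_{i\in S}}\big[x_j\operatorname{Im}\varphi_{j,m}(\sigma,x)\big].
\]
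The event $S\cap\supp P=\{j\}$ has probability $2^{-\wt(P)}$. Consequently
\[
\E\xi_{j,P}=3^{\wt(P)}\,\E_{\sigma,x}[f_{j,m}\psi_P],\qquad
f_{j,m}:=-\frac{\operatorname{Im}\varphi_{j,m}}{2m}.
\]
Set $f_{j,\infty}:=0$ and $f_j:=\sum_{P:\,j\in\supp P}A_P\psi_P$, where the sum
includes strings of all weights. Then $A_P=3^{\wt(P)}\E[f_j\psi_P]$ whenever
$j\in\supp P$, and Bessel's inequality gives
\begin{equation}\label{eq:bessel}
b_j(m)\le3^{k/2}\norm{f_{j,m}-f_j}_{L^2}\qquad(1\le m\le\infty).
\end{equation}
To compare $f_j$ with $u_j$, write
\[
\cM(I)-I=\cD(W-W')+\cD\big((W'-I)^\dagger(W-W')\big).
\]
The first term has diagonal entries $2\sum_{P:\,j\in\supp P}W_P\psi_P$, with
imaginary part $-2f_j$. The second has $2$-norm at most $Crw_j$, by
Lemma~\ref{lem:echo}(a,b). Thus
$\norm{f_j+\frac12\operatorname{Im}u_j}_{L^2}\le Crw_j$. Together with
\eqref{eq:bessel} and Lemma~\ref{lem:response}, this proves \eqref{eq:bias1} and
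\eqref{eq:bias2}.
\end{proof}

\subsection{Estimating the echo across time scales}

\begin{proof}[Proof of Theorem~\ref{thm:echo}]
Let $\eta\in(0,1/2)$ be a small constant, to be fixed below. Until then, the
constants $C$ do not depend on $\eta$. Put $r_0:=\min\{\eta^2,3^{-k}/100\}$. Let
$B:=\min\{t,r^{-2}\}$ in case (i) and $B:=t$ in case (ii). Define
\[
t_*:=\min\{t,B^k\},\qquad\ell_0:=\tfrac1k\log_4t_*,\qquad
\ell_{\max}:=\lceil\log_4B\rceil .
\]
For each level $\ell=0,\dots,\ell_{\max}$, set
\begin{align*}
m_\ell&:=\big\lfloor\eta^2\min\{2^\ell/r,\ 1/r^2\}\big\rfloor,&
\beta_\ell&:=(1+|\ell-\ell_0|)^2,\\
n_\ell&:=\eta^{-10}\beta_\ell4^\ell,&
E_\ell&:=t\log\big(1+(3n_\ell)^k/t\big),\\
K_\ell&:=\Big\lceil\frac{16\cdot4^\ell}{\eta^8m_\ell^2r^2}\Big\rceil,&
N_\ell&:=\Big\lceil\frac{\beta_\ell E_\ell}{\eta^2m_\ell^2r^2}\Big\rceil .
\end{align*}
Note that $m_\ell\ge1$, $m_\ell r\le2^\ell$ and $\sum_\ell1/\beta_\ell\le4$. One
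run of the estimator has three steps.
\begin{enumerate}
\item At each level $\ell$, perform $K_\ell$ detection experiments of length
$m_\ell$. Let $\ell(j)$ be the lowest level at which qubit $j$ flips, or $\infty$
if it never flips. Put $J_\ell:=\{j:\ell(j)\le\ell\}$. If $|J_\ell|>n_\ell$ for
some $\ell$, abort and output zero.
\item For $P\in\Pnk$, let its \emph{owner} $j(P)$ be the first qubit of $\supp P$
that maximizes $\ell(j)$. Put $\ell(P):=\ell(j(P))$.
\item At each level $\ell$, perform $N_\ell$ estimation experiments of length
$m_\ell$. If $\ell(P)=\ell$, let $\widehat A_P$ be the sample mean of
$\xi_{j(P),P}$ over them. If $\ell(P)=\infty$, let $\widehat A_P=0$.
\end{enumerate}

\emph{Probability of aborting.}
By \eqref{eq:wsum} and \eqref{eq:flip},
\[
\E|J_\ell|\le\sum_{i\le\ell}K_im_i^2C_1^2r^2/4\le C\eta^{-8}4^\ell .
\]
By Markov's inequality, the run aborts with probability at most
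$\sum_\ell C\eta^2/\beta_\ell\le C\eta^2$.

\emph{Bias.}
Let $\overline A$ be the mean of the output of step 3, conditional on the
detection outcomes. Put $b_j:=b_j(m_{\ell(j)})$, with $m_\infty:=\infty$. Any $t$
strings have at most $t$ owners, so
\[
\norm{\overline A-A}_{[t]}^2\le\max_{|J|\le t}\sum_{j\in J}b_j^2 .
\]
We split the qubits into three classes that do not depend on the outcomes.

The first class consists of the qubits with $w_j\le\eta^2r/\sqrt B$. For these
we use $b_j\le Cw_j$. If $B=t$, any $t$ of them contribute at most $C\eta^4r^2$.
Otherwise we are in case (i) with $B=r^{-2}$. Then \eqref{eq:wsum} shows that all
of them together contribute at most $C\eta^2r^2\sum_jw_j\le C\eta^2r^2$.

The second class consists of the remaining qubits with $v_j\le\eta w_j$. Since
$r\le\eta^2$, \eqref{eq:bias2} gives $b_j\le C\eta w_j$, whatever level is
assigned.

In the third class, $w_j>\eta^2r/\sqrt B$ and $v_j>\eta w_j$. Let $\ell^*$ be the
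largest level with $2^{\ell^*}w_j\le C_1r$, which exists by \eqref{eq:wsum}.
Either $2^{\ell^*}w_j>C_1r/2$, or $\ell^*=\ell_{\max}$ and
$2^{\ell^*}\ge\sqrt B$. In both cases $2^{\ell^*}w_j\ge\eta^2r$. For all
$\ell\le\ell^*$ we have
\begin{equation}\label{eq:linear}
m_\ell(w_j+r^2)\le(C_1+1)\eta^2 .
\end{equation}
For small $\eta$, \eqref{eq:flip} therefore gives
$p_j(m_{\ell^*})\ge m_{\ell^*}^2\eta^2w_j^2/16$. It follows that
\[
K_{\ell^*}\,p_j(m_{\ell^*})\ge\eta^{-6}(2^{\ell^*}w_j/r)^2\ge\eta^{-2},
\]
and so $\Pr[\ell(j)>\ell^*]\le\exp(-\eta^{-2})\le\eta^2$. If $\ell(j)\le\ell^*$,
then \eqref{eq:bias1} and \eqref{eq:linear} give $b_j\le C\eta^2w_j$. Otherwise
$b_j\le Cw_j$. Hence $\E b_j^2\le C\eta^2w_j^2$.

Adding the three classes and using \eqref{eq:wsum}, we obtain
\begin{equation}\label{eq:totalbias}
\E\norm{\overline A-A}_{[t]}^2\le C\eta^2r^2 .
\end{equation}

\emph{Sampling error.}
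Condition on detection outcomes for which the run does not abort. Strings of
level $\ell$ are supported in $J_\ell$, so there are at most $(3n_\ell)^k$ of
them. By Hoeffding's inequality, their errors $\widehat A_P-\overline A_P$ satisfy
the hypothesis of Lemma~\ref{lem:sparse}(b) with $\nu=36^k/(2m_\ell^2N_\ell)$.
Applying that lemma at each level gives
\begin{equation}\label{eq:noise}
\E\norm{\widehat A-\overline A}_{[t]}^2
\le\sum_\ell\frac{CE_\ell}{m_\ell^2N_\ell}
\le\sum_\ell\frac{C\eta^2r^2}{\beta_\ell}\le C\eta^2r^2 .
\end{equation}
By \eqref{eq:totalbias}, \eqref{eq:noise} and Markov's inequality, the
probability that the run aborts or has $\norm{\widehat A-A}_{[t]}>r/150$ is at
most $C\eta^2$. Fix $\eta=\eta(k)$ so that this is at most $1/10$.
Lemma~\ref{lem:sparse}(c) then gives the stated accuracy and confidence.

\emph{Number of queries.}
Since $4^\ell<4B\le4t$, we have $E_\ell\ge t\log(1+4^\ell/t)=\Omega(4^\ell)$.
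Level $\ell$ of one run therefore costs
\begin{equation}\label{eq:levelcost}
m_\ell(K_\ell+N_\ell)=O\Big(\frac{\beta_\ell E_\ell}{m_\ell r^2}\Big)
=O\Big(\beta_\ell E_\ell\max\Big\{\frac1{2^\ell r},1\Big\}\Big).
\end{equation}
Write $d=\ell-\ell_0$, so that $(3n_\ell)^k=O(\beta_\ell^kt_*4^{kd})$. If $d\le1$,
use $E_\ell\le(3n_\ell)^k$. If $d>1$, then $\ell_0<\log_4B$. This forces $t_*=t$,
and hence $E_\ell=O(t_*(1+d))$. In both cases
$E_\ell=O(\beta_\ell^kt_*\min\{4^d,1\})$. As $2^{\ell_0}=t_*^{1/(2k)}$,
\[
\sum_\ell\frac{\beta_\ell E_\ell}{2^\ell r}
=O\Big(\frac{t_*^{1-1/(2k)}}r\sum_\ell\beta_\ell^{k+1}2^{-|\ell-\ell_0|}\Big)
=O\Big(\frac{t_*^{1-1/(2k)}}r\Big).
\]
In case (i), $t_*=\min\{t,r^{-2k}\}$ and $2^\ell r<2$ at every level, so this
bounds the whole cost. In case (ii), $t_*=t$. The second entry of the maximum in
\eqref{eq:levelcost} then matters only if $2r\sqrt t>1$, and it contributes
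$O(\sum_\ell\beta_\ell E_\ell)=O(t\log^4(3t))$.
\end{proof}

\section{Optimal local Hamiltonian learning}\label{sec:learning}

\subsection{Upper bound}

\begin{theorem}[Sparse local Hamiltonian learning]\label{thm:upper}
Let $H$ be an $s$-sparse local Hamiltonian with $\norm H_\op\le\Lambda$. Let
$0<\tau\Lambda<\pi/2$, $0<\eps\le\Lambda$ and $\delta\in(0,1/3]$. With step size
$\tau$, one can output $\widehat H$ such that $\norm{\widehat H-H}_2\le\eps$ with
probability at least $1-\delta$, using
\[
T_{\rm tot}=O\!\left(\Big(\frac{s_*^{\,1-1/(2k)}}\eps+\frac\tau\gamma\Big)
\log\frac1\delta\right),
\]
where $s_*$ and $\gamma$ are defined in \eqref{eq:params}. The algorithm uses
product states, single-qubit measurements and no ancillas. Its gate count and
classical running time are polynomial in $n$, $\Lambda/\eps$, $1/\gamma$ and
$\log(1/\delta)$.
\end{theorem}

The margin $\gamma$ enters only through a first estimate of constant accuracy.
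The following lemma is proved in Appendix~\ref{app:init}.

\begin{lemma}[Initial estimate]\label{lem:init}
Let $H$ be local with $\norm H_\op\le\pi/2-\gamma$, where $\gamma>0$, and let
$\alpha\in(0,1)$. With $O_{k,\alpha}(1/\gamma)$ queries to $e^{-iH}$, one can find
a local $F$ such that $\norm{F-H}_2\le\alpha$ with probability at least $9/10$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
If $\tau\Lambda<1/2$, group $\lfloor1/(\tau\Lambda)\rfloor$ queries into one. The
new step lies in $[1/(2\Lambda),1/\Lambda]$. Its value of $\tau/\gamma$ is at most
$2/\Lambda\le2/\eps$, which the first term absorbs. After rescaling $H$ and
$\eps$, we may thus assume $\tau=1$ and $1/2\le\Lambda<\pi/2$. In particular,
$H\in\cK$ and $\norm H_2\le2$.

For a local $F$, let $\mathcal S(F)$ be the Euclidean projection of $[F]_s$ onto
$\cK$. Setting a coefficient to zero preserves membership in $\cK$, so the
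projection introduces no new terms. It also does not increase the distance to
$H\in\cK$. By Lemma~\ref{lem:sparse}(a),
\begin{equation}\label{eq:proj}
\norm{\mathcal S(F)-H}_2\le2\norm{F-H}_{[2s]} .
\end{equation}
The projection is a second-order cone program in at most $s$ coefficients. We
only need an $s$-sparse point of $\cK$ near $\mathcal S(F)$, which can be found in
polynomial time.

Let $r_i:=(9/10)^ir_0$, and let $q\ge0$ be the least integer with $r_q\le\eps$. We
construct $s$-sparse $G_i\in\cK$ with $\norm{G_i-H}_2\le r_i$ and output $G_q$.
Lemma~\ref{lem:init} with $\alpha=r_0/9$, followed by Lemma~\ref{lem:sparse}(c),
gives $F$ with $\norm{F-H}_2\le r_0/3$. This fails with probability at most
$\delta/2$ and costs $O(\gamma^{-1}\log(1/\delta))$ queries. Take $G_0$ within
$r_0/10$ of $\mathcal S(F)$. Then $\norm{G_0-H}_2\le r_0$ by \eqref{eq:proj}.

For $0\le i<q$, apply Theorem~\ref{thm:echo}(i) with $G=G_i$, $r=r_i$, $t=2s$ and
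failure probability
\begin{equation}\label{eq:deltas}
\delta_i:=\frac\delta8\big(2^{-i}+2^{-(q-1-i)}\big).
\end{equation}
These probabilities sum to at most $\delta/2$. When the call succeeds,
Lemma~\ref{lem:echo}(c) gives
\begin{equation}\label{eq:contract}
\norm{G_i+\widehat A-H}_{[2s]}\le\norm{A-R}_2+\frac{r_i}{50}
\le\Big(1-\frac2\pi+\frac1{100}+\frac1{50}\Big)r_i\le\frac25r_i .
\end{equation}
Take $G_{i+1}$ within $r_i/10$ of $\mathcal S(G_i+\widehat A)$. By
\eqref{eq:proj}, $\norm{G_{i+1}-H}_2\le r_{i+1}$.

For $i=q-1-a$ we have $r_i>(10/9)^a\eps$ and $\min\{2s,r_i^{-2k}\}=O(s_*)$. The
number of queries made by these calls is therefore
\[
O\Big(\frac{s_*^{1-1/(2k)}}\eps\sum_{a\ge0}(9/10)^a\big(a+\log\tfrac1\delta\big)\Big)
=O\Big(\frac{s_*^{1-1/(2k)}}\eps\log\frac1\delta\Big).
\]
Every call has a fixed query budget, so this bound also holds when a call fails.

Each call estimates $\operatorname{poly}(s)$ coefficients. The only known
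operation that is not a product of single-qubit gates is $e^{iG_i/2}$. Since $G_i$
is $s$-sparse and $\norm{G_i}_2\le L$, a product formula implements it to
inverse-polynomial error with polynomially many gates and no ancillas. Choose the
error so that the success probability of one run drops by at most $1/10$. That
probability remains at least $4/5$, as Lemma~\ref{lem:sparse}(c) requires.
\end{proof}

\subsection{Lower bound}

We use the following result of Shin and Tong, which holds for arbitrary controls
and evolution times.

\begin{lemma}[{\cite[Theorem~10]{ST}}]\label{lem:ST}
There is $c_k>0$ such that the following holds whenever $s\le3^k\binom nk$ and
$0<\eps\le c_k\Lambda s^{-1/(2k)}$. Learning all $s$-sparse local Hamiltonians
with $\norm H_\op\le\Lambda$ to $\ell_2$ error $\eps$, with probability at least
$2/3$, takes total evolution time $\Omega(s^{1-1/(2k)}/\eps)$.
\end{lemma}

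We may assume $c_k<1/2$.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le c_k\Lambda$. Suppose that an algorithm with step size $\tau$ learns
all $s$-sparse local Hamiltonians with $\norm H_\op\le\Lambda$ to $\ell_2$ error
$\eps$, with probability at least $2/3$. Then $\tau\Lambda<\pi/2$ and
$T_{\rm tot}=\Omega(s_*^{1-1/(2k)}/\eps+\tau/\gamma)$.
\end{theorem}

\begin{proof}
Suppose that $\tau\Lambda\ge\pi/2$. Let $a$ be the largest integer multiple of
$\pi/(2\tau)$ not exceeding $\Lambda$, so that $a\ge\Lambda/2>\eps$. The
Hamiltonians $\pm aZ_1$ are more than $2\eps$ apart. Their queries agree up to
sign, so they give the same output distribution. This is a contradiction.

Now let $\tau\Lambda<\pi/2$. The algorithm must distinguish $\Lambda Z_1$ from
$-\Lambda Z_1$. Since
\[
\norm{e^{-i\tau\Lambda Z_1}+e^{i\tau\Lambda Z_1}}_\op=2\sin\gamma\le2\gamma
\]
and a global sign is irrelevant, the outputs of the two query channels are within
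trace distance $2\gamma$ on every input, even with ancillas. Replacing queries one
at a time shows that $N$ queries give total variation distance at most
$2\gamma N$. This must be at least $1/3$, so $T_{\rm tot}\ge\tau/(6\gamma)$.

Finally, apply Lemma~\ref{lem:ST} with sparsity
$s':=\min\{s,\,3^k\binom nk,\,\lfloor(c_k\Lambda/\eps)^{2k}\rfloor\}$. For
$j\le k$ we have $\binom nj\le\binom kj\binom nk$, and hence
$s\le|\Pnk|\le4^k\binom nk$. Thus $s'=\Omega(s_*)$, which gives the other term.
\end{proof}

\section{Learning local Hamiltonians with longer steps}\label{sec:frob}

Case (ii) of Theorem~\ref{thm:echo} does not involve the operator norm. This lets
the Frobenius norm set the step size.

\begin{theorem}\label{thm:frob}
Let $H$ be an $s$-sparse local Hamiltonian with $\norm H_2\le\Gamma$. Let
$0<\tau\le r_0/\Gamma$, $0<\eps\le\Gamma$ and $\delta\in(0,1/3]$. With step size
$\tau$, one can learn $H$ to $\ell_2$ error $\eps$ with probability at least
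$1-\delta$, using
\[
T_{\rm tot}=O\!\left(\Big(\frac{s^{1-1/(2k)}}\eps+\frac{s\log^6(3s)}\Gamma\Big)
\log\frac1\delta\right).
\]
\end{theorem}

\begin{proof}
By grouping queries and rescaling, assume $\tau=1$ and $r_0/2\le\Gamma\le r_0$.
Run the iteration of Theorem~\ref{thm:upper} from $G_0=0$, with
Theorem~\ref{thm:echo}(ii) as the subroutine and
$G_{i+1}:=[G_i+\widehat A]_s$. Lemma~\ref{lem:echo}(c) holds with
$\kappa\le3^kr_0/2<1-2/\pi$, so \eqref{eq:contract} remains valid.
Lemma~\ref{lem:sparse}(a) then gives $\norm{G_{i+1}-H}_2\le r_{i+1}$.

The first term of $\mathcal Q$ sums to $O(s^{1-1/(2k)}\eps^{-1}\log(1/\delta))$ as
before. The second occurs only while $2r_i\sqrt{2s}>1$, that is, in the first
$O(\log(3s))$ rounds. In those rounds \eqref{eq:deltas} gives
$\log(1/\delta_i)=O(\log(3s)\log(1/\delta))$. Its total contribution is thus
$O(s\log^6(3s)\log(1/\delta))$ queries. In the original units each query lasts
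$O(1/\Gamma)$.
\end{proof}

This class contains all $s$-sparse local Hamiltonians with
$\norm H_\op\le\Gamma$. By Theorem~\ref{thm:lower}, the step size is therefore
optimal up to a constant. At constant confidence, so is the evolution time
whenever $\eps\le c_k\Gamma s^{-1/(2k)}/\log^6(3s)$. As an example, take a sum of
$s$ distinct $Z$-type strings with coefficients $\Gamma/\sqrt s$. It has
$\norm H_\op=\Gamma\sqrt s$, so the permitted step is of order
$\sqrt s/\norm H_\op$.

\section{Discussion and future work}

For $\ell_2$ learning at fixed locality, forward queries to $e^{-iH/\Lambda}$ are
as efficient as arbitrarily fast control, up to a constant factor. The reason is
that the echo does not have to simulate the residual Hamiltonian accurately. It
only has to approximate it within a constant relative error, and to disturb most
qubits weakly.

Several questions remain. We do not know whether the same time is achievable when
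all controls act on single qubits, since the echo uses entangling gates. Our
bound also controls the $\ell_\infty$ error, but we do not claim that it is
optimal in that norm. Finally, we have not optimized the dependence on $k$ or
$\delta$, nor the additive term in Theorem~\ref{thm:frob}.

\appendix
\section{Proofs}

In both proofs we write $h_j:=\norm{H^{(j)}}_2$.

\subsection{Proof of Lemma~\ref{lem:l1}}\label{app:l1}

\begin{proof}
Draw $\sigma$, $x$ and $S\subseteq[n]$ uniformly and independently, and define
\[
g_j:=\sum_{P\preceq\sigma:\ S\cap\supp P=\{j\}}H_P
\prod_{i\in\supp P\setminus\{j\}}x_i .
\]
For $z\in[-1,1]$, consider the state $\bigotimes_i(I+y_i\sigma_i)/2$ with
$y_i=x_i$ for $i\notin S$ and $y_i=z\operatorname{sign}(g_i)$ for $i\in S$. Its
energy is a polynomial in $z$ of degree at most $k$, bounded in magnitude by
$\norm H_\op$ on $[-1,1]$. The linear coefficient is $\sum_j|g_j|$. Bernstein's
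inequality at $z=0$ gives $\sum_j|g_j|\le k\norm H_\op$.

For fixed $\sigma$ and $S$, the monomials in $g_j$ are distinct. Hence
$\E_xg_j^2\le h_j^2$, and
\[
\E g_j^2=\sum_{P:\,j\in\supp P}6^{-\wt(P)}H_P^2\ge6^{-k}h_j^2 .
\]
Lemma~\ref{lem:hyper}, applied to diagonal operators, gives
$\E g_j^4\le9^kh_j^4$. If $h_j>0$, H\"older's inequality now yields
\[
\E|g_j|\ge\frac{(\E g_j^2)^{3/2}}{(\E g_j^4)^{1/2}}
\ge(3\cdot6^{3/2})^{-k}h_j\ge45^{-k}h_j .
\]
Summing over $j$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:init}}\label{app:init}

As noted in the introduction, the plan follows Zhou and Gong~\cite{ZG}. The choice
of filter and the allocation of samples below give the linear dependence on
$1/\gamma$.

\begin{proof}
\emph{Finding the important qubits.}
Prepare $\ket x_\sigma$ for uniform $(\sigma,x)$, apply $U=e^{-iH}$, and measure in
the same basis. Qubit $j$ changes its value with probability
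\[
\pi_j=\frac13\sum_Q\frac{1-\tr(QU^\dagger QU)}2=\frac1{12}\sum_Q\norm{[Q,U]}_2^2,
\]
where $Q$ runs over the three Pauli operators on qubit $j$. Any two eigenvalues
$\lambda,\lambda'$ of $H$ differ by at most $\pi$, so
\[
\tfrac2\pi|\lambda-\lambda'|\le|e^{-i\lambda}-e^{-i\lambda'}|\le|\lambda-\lambda'| .
\]
Compare matrix entries in an eigenbasis of $H$, and use
$\sum_Q\norm{[Q,H]}_2^2=8h_j^2$. This gives $h_j^2/4\le\pi_j\le2h_j^2/3$.

Repeat the experiment $K:=\lceil(100L/\alpha^2)^2\rceil$ times, and let $J$ be the
set of qubits that change at least once. Then
$\E|J|\le\frac23Kk\norm H_2^2\le2kK$. Since $ye^{-Ky^2/4}\le K^{-1/2}$ for
$y\ge0$, Lemma~\ref{lem:l1} gives
\[
\E\sum_{j\notin J}h_j^2\le\sum_jh_j^2e^{-Kh_j^2/4}
\le\frac L{\sqrt K}\le\frac{\alpha^2}{100}.
\]
Thus, except with probability $2/50$, we have $|J|\le100kK$ and the terms not
supported in $J$ have squared norm at most $\alpha^2/2$. If $|J|>100kK$, output
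zero. Otherwise set $F_P=0$ unless $\supp P\subseteq J$. At most $(300kK)^k$
coefficients remain to be estimated.

\emph{A formula for one coefficient.}
Given $P$, choose a single-qubit Pauli $Q$ that anticommutes with it. Then
$P':=iPQ$ is a signed Pauli string, and $\tr(P'\,i[H,Q])=2H_P$. Write
$Q(m)=e^{imH}Qe^{-imH}$, and likewise $P'(m)$. Define
\[
g(m):=\tfrac12\big[\tr(P'Q(m))-\tr(QP'(m))\big]
=\tfrac12\tr\big(P'[Q(m)-Q(-m)]\big).
\]
To sample $\tr(P'Q(m))$, prepare a uniform member of a product eigenbasis of $P'$,
make $m$ queries, measure $Q$, and multiply the two eigenvalues. The other trace
is sampled with the roles of $P'$ and $Q$ exchanged. Choose between these two
experiments at random, and negate the result of the second. This gives a $\pm1$
variable with mean $g(m)$, using $m$ forward queries and single-qubit
measurements.

Let $\zeta\in(0,1/4)$, and let $M=2^d$ be the least power of two with
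$M\ge1/(\zeta\gamma)$. Set
\[
c_m:=\frac{2(-1)^{m+1}}m\Big(1-\frac mM\Big),\qquad
f(\omega):=\sum_{m=1}^{M-1}c_m\sin(m\omega).
\]
This is the Fej\'er mean of the $2\pi$-periodic function $\chi$ that equals
$\omega$ on $(-\pi,\pi]$. That is,
$f(\omega)=\frac1{2\pi}\int_{-\pi}^\pi\Phi(y)\chi(\omega-y)\,dy$, where the kernel
$\Phi$ is even, has mean one, and satisfies $0\le\Phi(y)\le\pi^2/(My^2)$.

Let $|\omega|\le\pi-2\gamma$. The difference $\chi(\omega-y)-(\omega-y)$ vanishes
for $|y|<2\gamma$ and has magnitude at most $2\pi$ for $|y|\le\pi$. Hence
\[
|f(\omega)-\omega|\le2\int_{2\gamma}^\infty\frac{\pi^2}{My^2}\,dy\le\pi^2\zeta .
\]
All eigenvalue differences $\omega=\lambda_a-\lambda_b$ of $H$ lie in this range.
In an eigenbasis of $H$, the operators $\frac12\sum_mc_m[Q(m)-Q(-m)]$ and $i[H,Q]$
have entries $if(\omega)Q_{ab}$ and $i\omega Q_{ab}$. The Cauchy--Schwarz
inequality therefore gives
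\[
\Big|\sum_{m=1}^{M-1}c_m\,g(m)-2H_P\Big|\le\pi^2\zeta .
\]

\emph{Sampling the formula.}
Split the sum into blocks $2^i\le m<2^{i+1}$, for $0\le i<d$. In each block,
$\sum|c_m|\le2$. Drawing $m$ with probability proportional to $|c_m|$ gives an
unbiased estimator of the block sum that has magnitude at most $2$ and uses at
most $2^{i+1}$ queries. Average $\lceil(d-i)^2/\zeta^2\rceil$ independent samples
for block $i$. The total variance is at most
$4\zeta^2\sum_{a\ge1}a^{-2}\le7\zeta^2$, and the number of queries is at most
\[
\sum_{i<d}2^{i+1}\big\lceil(d-i)^2/\zeta^2\big\rceil
=O(M/\zeta^2)=O(\zeta^{-3}/\gamma).
\]
Let $F_P$ be half the sum of the block estimates. Then
$\E(F_P-H_P)^2=O(\zeta^2)$. Choose $\zeta=\zeta(k,\alpha)$ so that these mean
squared errors sum to at most $\alpha^2/100$ over the remaining coefficients.
Their total squared error exceeds $\alpha^2/2$ with probability at most $1/50$.
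Altogether, $\norm{F-H}_2\le\alpha$ with probability at least $47/50$, and the
number of queries is $O_{k,\alpha}(1/\gamma)$.
\end{proof}

\end{document}
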